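# Sharp Wasserstein Bounds for Reflected Flow Matching on Nonconvex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected flow matching (RFM) trains a continuous normalizing flow whose trajectories are kept in a domain by reflection. On convex domains, its squared Wasserstein-2 error is known to be at most a constant times the training loss. We extend this guarantee to Lipschitz domains that satisfy a local angle condition, even though the reflected flow may then be nonunique, and we show that the threshold in this condition is sharp. On domains with exterior spheres, the constant is quadratic in the length of the target trajectories, whereas the standard stability argument is exponential in the speed. On an arbitrary Lipschitz domain with a bounded prior density, we obtain a bound by the loss to the power 1/3. Both the quadratic growth and the exponent 1/3 are optimal. In particular, the best exponent on a planar polygon is 1 if all interior angles are smaller than $3\pi/2$, and 1/3 otherwise.

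## 1 Introduction

Continuous normalizing flows (CNFs) generate data by moving prior samples along a learned velocity field (Chen et al., 2018). Flow matching (FM) fits this field by least squares (Lipman et al., 2023). The procedure is justified by stability estimates that turn a small regression loss into a small Wasserstein error (Albergo & Vanden-Eijnden, 2023; Benton et al., 2024).

For data confined to a domain $\Omega$, Xie et al. (2024) introduced reflected flow matching (RFM), in which the boundary pushes the learned flow back into $\Omega$. Their Theorem 3.5 states that, for convex $\Omega$ and an $M$-Lipschitz velocity model, the squared Wasserstein-2 error is at most $e^{1+2M}$ times the loss. The method is also meant for nonconvex domains, and two of their test domains are nonconvex. On such domains reflection can drive nearby trajectories apart, and their proof does not apply.

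Later work has refined the dependence on the velocity model through one-sided Lipschitz constants (Stéphanovitch, 2026; Gao & Jiao, 2026). Other guarantees concern different samplers, which change variables to a ball (Li et al., 2026), use updates designed for polytopes (Ma et al., 2026), or project the output onto a convex set (Zhou et al., 2026). For reflection at a nonconvex boundary, the closest results we know are stability estimates on prox-regular sets, such as those of Carrillo et al. (2016). These exclude reentrant corners, and their constants are exponential in the product of speed and curvature.

In this work, we prove Wasserstein bounds for RFM on all compact Lipschitz domains. We use an asymmetry between the two flows: the target flow stays in $\Omega$ without any reflection. The table summarizes the results. Here $\mathcal L$ is the loss, $V$ bounds the length of the target trajectories, and $\Gamma(M)=(e^{2M}-1)/(2M)$, with $\Gamma(0)=1$.

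| Lipschitz domain | Bound on $W_2^2$ | Shown to be optimal |
|---|---|---|
| Angle condition (Theorem 3.2) | $Ce^{C(M+V)}\mathcal L$ | the angle threshold; exponential growth |
| Exterior spheres (Theorem 3.5) | $C(1+V)^2\,\Gamma(M)\mathcal L$ | joint dependence on $V$ and $M$ |
| $C^{1,\alpha}$ boundary (Theorem 3.5) | $C(1+V)^{2/\alpha}\,\Gamma(M)\mathcal L$ | joint dependence on $V$ and $M$ |
| Any, with bounded prior density (Theorem 3.7) | $C\mathcal L^{1/3}$ | the exponent $1/3$ |

Two of our tools have classical origins. Testing the reflection term against an inward vector field goes back to Lions & Sznitman (1984) and Saisho (1987). Replacing the Euclidean distance by a function adapted to the reflection directions is an idea of Dupuis & Ishii (1991; 1993). To our knowledge, the angle condition, the particular distance function, and the resulting nonconvex bounds are new.

## 2 Background

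### 2.1 Reflected Flow Matching

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be compact with diameter $D$. A *target* is a weakly continuous path $(p_t)_{t\in[0,1]}$ of probability measures on $\Omega$, together with a Borel velocity field $v_t$, such that

$$
\int f\,dp_t-\int f\,dp_0=\int_0^t\!\!\int \nabla f\cdot v_s\,dp_s\,ds\qquad\text{for all } f\in C^\infty(\mathbb R^d). \tag{1}
$$

This is the weak form of the continuity equation with no flux through the boundary. The target has *length at most $V$* if $\|v_t\|\le\bar v_t$ holds $p_t$-almost everywhere for some function $\bar v$ with $\int_0^1\bar v_t\,dt\le V$.

RFM builds its target by mixing conditional flows that stay in $\Omega$, and this target satisfies (1) (Xie et al., 2024, Theorem 3.3). Since $v_t$ is an average of conditional velocities, any bound on their speed is an admissible $V$. For example, the polar interpolation on a half annulus with radii $r_1<r_2$ allows $V=r_2-r_1+\pi r_2$, whatever the data.

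We write $u(x,t)=v_\theta(x,t)$ for the velocity model. Throughout, $u$ is bounded, Borel, and $M$-Lipschitz in $x\in\Omega$, and the target has length at most $V$. The RFM loss is

$$
\mathcal L=\int_0^1\mathbb E_{p_t(x)}\|u(x,t)-v_t(x)\|^2\,dt .
$$

### 2.2 Reflected ODEs on Lipschitz Domains

We always assume that $\Omega$ is a *Lipschitz domain*: near each boundary point it is the epigraph of a Lipschitz function in some orthonormal coordinates. This is the uniform cone condition assumed by Xie et al. (2024, Theorem 3.1).

A boundary point $y$ is *regular* if the graph is differentiable there, and $n(y)$ then denotes the **inward** unit normal. For any $y\in\partial\Omega$, let $N(y)$ be the convex hull of all limits of $n(y_j)$ along regular points $y_j\to y$. This set generates the inward Clarke normal cone (Clarke, 1983).

For a unit vector $m$ and $\gamma\in(0,\pi/2)$, put $K(m,\gamma)=\{\xi:\xi\cdot m\ge\|\xi\|\cos\gamma\}$. A *chart* at $z\in\partial\Omega$ is a triple $(B,m,\gamma)$, with $B$ an open ball centered at $z$, such that

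$$
(x+K(m,\gamma))\cap B\subset\Omega\qquad\text{for all }x\in\Omega\cap B. \tag{2}
$$

Every boundary point has a chart. For $x\in\Omega\cap B$, $y\in\partial\Omega\cap B$ and $n\in N(y)$, property (2) gives

$$
y-x\notin\operatorname{int}K(m,\gamma),\qquad n\cdot\xi\ge0\ \text{ for }\xi\in K(m,\gamma),\qquad n\cdot m\ge\sin\gamma. \tag{3}
$$

The first statement holds because $y$ is not an interior point. The other two hold at regular points and pass to limits and convex combinations.

A *reflected CNF* is any random continuous path $Y$ in $\Omega$ with $Y_0\sim p_0$ whose realizations satisfy

$$
dY_t=u(Y_t,t)\,dt+n_t\,dl_t. \tag{4}
$$

Here $l$ is continuous and nondecreasing with $l_0=0$, and for $dl$-almost every $t$ we have $Y_t\in\partial\Omega$ and $n_t\in N(Y_t)$. We write $W_2$ for the Wasserstein-2 distance between $p_1$ and the law of $Y_1$.

For continuous $u$, Krasovskii solutions of the projected dynamics exist from every initial point (Hauswirth et al., 2021, Theorem 4.2 and Corollary 4.3). They solve (4), and a measurable selection gives a reflected CNF. Uniqueness can fail: a particle driven straight into the vertex of an obstacle may slide to either side. Our upper bounds hold for **every** reflected CNF.

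### 2.3 Existing Wasserstein Bounds

On a convex domain, $n\cdot(y-x)\le0$ for all $x\in\Omega$ and $n\in N(y)$. Reflection therefore never increases the distance to a target trajectory, and Gronwall's inequality gives the bound of Xie et al. (2024),

$$
W_2^2\le e^{1+2M}\mathcal L. \tag{5}
$$

If every boundary point is touched by an exterior ball of radius $r$, one only has $n\cdot(y-x)\le\|y-x\|^2/(2r)$. The standard argument for prox-regular sets then adds a term of order $\|u\|_\infty/r$ to the exponent. At a reentrant corner it gives no bound that vanishes with $\mathcal L$.

## 3 Wasserstein Bounds

### 3.1 The Angle Condition

**Definition 3.1.** A chart $(B,m,\gamma)$ has *concavity* $\beta\in(0,\pi/2)$ if

$$
n(y)\cdot(y-x)\le\|y-x\|\sin\beta\qquad\text{for all regular }y\in B\text{ and all }x\in\Omega\cap B. \tag{6}
$$

The *angle condition* holds at $z\in\partial\Omega$ if some chart at $z$ has concavity $\beta<2\gamma$.

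In words, the failure of convexity must be smaller than the full opening angle of the interior cone.

**Theorem 3.2 (Wasserstein Bound).** *Assume the angle condition holds at every boundary point. There is a constant $C$, depending only on $\Omega$, such that every reflected CNF satisfies*

$$
W_2^2\le Ce^{C(M+V)}\mathcal L .
$$

The proof constructs a distance function that reflection cannot increase (see Appendix A.2). The following examples show the range of the hypothesis.

**Example 3.3 (No Reentrant Corner).** Suppose that near $z$ the domain is convex, or has uniform exterior spheres, or has a $C^1$ boundary. Shrinking $B$ makes $\beta$ arbitrarily small and preserves $\gamma$, so the angle condition holds at $z$.

**Example 3.4 (Slope Less Than One).** Suppose that near $z$ the domain is the epigraph of an $L$-Lipschitz function with $0<L<1$. Take $m$ vertical and $\gamma=\pi/2-\arctan L$. By (3), $n(y)$ makes an angle at most $\arctan L$ with $m$, while $y-x$ makes an angle at least $\gamma$ with $m$. Hence (6) holds with $\beta=2\arctan L<\pi/2<2\gamma$.

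A planar vertex with interior angle $\Theta>\pi$ has $L=\tan((\Theta-\pi)/2)$. Theorem 3.2 therefore covers every polygon whose interior angles are all smaller than $3\pi/2$.

### 3.2 Domains without Reentrant Corners

The constant improves when the concavity decays at small scales. Suppose that for some $\alpha\in(0,1]$ and $\kappa\ge0$,

$$
n(y)\cdot(y-x)\le\kappa\|y-x\|^{1+\alpha}\qquad\text{for all regular }y\text{ and all }x\in\Omega. \tag{7}
$$

This holds for $C^{1,\alpha}$ domains. It holds with $\kappa=0$ for convex domains, and with $\alpha=1$ and $\kappa=1/(2r)$ under the exterior sphere condition. It thus covers all domains in the existence theorem of Xie et al. (2024), including the half annulus.

Fix a smooth vector field $m(\cdot)$ and a number $A$ such that

$$
m(y)\cdot n\ge1\quad(y\in\partial\Omega,\ n\in N(y)),\qquad \|m\|\le A,\quad\|\nabla m\|_{\rm op}\le A/D\quad\text{on }\Omega. \tag{8}
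$$

By (3), such a field is obtained by joining the vectors $m_i/\sin\gamma_i$ of finitely many charts with a partition of unity. Also let $\mu\in[0,M]$ satisfy $(u(y,t)-u(x,t))\cdot(y-x)\le\mu\|y-x\|^2$. The choice $\mu=M$ is always allowed.

**Theorem 3.5 (Polynomial Constant).** *Under (7), every reflected CNF satisfies*

$$
W_2^2\le(1+\Lambda)^{2/\alpha}\,\Gamma(\mu)\,\mathcal L,\qquad
\Lambda=\frac{12A\kappa D^\alpha}{\alpha}\Big(1+\frac VD+M-\mu\Big).
$$

See Appendix A.3 for the proof.

**Remark 3.6.** On a convex domain, $\Lambda=0$ and no length bound is needed. The result is then a routine sharpening of (5), since $\Gamma(M)\le e^{2M}$. The new content is that nonconvexity adds nothing to the exponent. It costs a factor that is polynomial in $V$ and, for $\mu=M$, independent of the model.

### 3.3 General Lipschitz Domains

Without the angle condition, an arbitrarily small velocity error can leave a trajectory on the wrong side of a corner. If the prior is spread out, few trajectories are affected. This applies to the uniform and truncated Gaussian priors used in RFM.

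**Theorem 3.7 (Arbitrary Lipschitz Domain).** *Assume $p_0$ has a density bounded by $P$. There is a constant $C=C(\Omega,P,M,V)$ such that every reflected CNF satisfies*

$$
W_2^2\le C\mathcal L^{1/3}.
$$

See Appendix A.4 for the proof.

## 4 Lower Bounds

### 4.1 Critical Corners

The next result shows that the exponent $1/3$ cannot be raised and that $\beta<2\gamma$ cannot be weakened to $\beta\le2\gamma$ (see Appendix A.5 for the proof).

**Theorem 4.1.** *Fix $M>0$.*

*(i) Let $\Omega$ be a planar polygon with an interior angle of at least $3\pi/2$. There are a target of finite length with a bounded prior density, a constant $c>0$, and a sequence of $M$-Lipschitz models with $0<\mathcal L\to0$, such that all their reflected CNFs satisfy $W_2^2\ge c\mathcal L^{1/3}$.*

*(ii) For every $\gamma\in(0,\pi/4)$, there is a Lipschitz domain in $\mathbb R^3$ that satisfies the angle condition at every boundary point but one, where it has a chart $(B,m,\gamma)$ of concavity $\beta=2\gamma$. On this domain the conclusion of (i) holds with $W_2^2\ge c\mathcal L^{1/2}$.*

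*In both cases, if the prior may vary along the sequence, one can have $W_2\ge c$ while $\mathcal L\to0$ and $V$ stays fixed.*

This settles the case of planar polygons. The largest $q$ for which $W_2^2\le C(\Omega,P,M,V)\mathcal L^q$ always holds is $1$ if all interior angles are smaller than $3\pi/2$, and $1/3$ otherwise. (Small translations of a prior supported in the interior rule out $q>1$.) The L-shaped domain already belongs to the second class.

### 4.2 Long Trajectories

The dependence on $V$ and $M$ in Theorem 3.5, with $\mu=M$, is optimal up to a constant factor. The exponential growth in Theorem 3.2 is also unavoidable (see Appendix A.6 for the proof).

**Theorem 4.2.** *(i) For every $\alpha\in(0,1]$, there are a planar $C^{1,\alpha}$ domain and constants $c,V_0>0$ with the following property. For all $M\ge0$ and $V\ge V_0$, there are a target of length at most $V$ with an absolutely continuous prior, an $M$-Lipschitz model, and a reflected CNF such that*

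$$
W_2^2\ge c\,V^{2/\alpha}\,\Gamma(M)\,\mathcal L>0 .
$$

*(ii) On a disc with a regular hexagonal hole, which satisfies the angle condition, the same statement holds with $2^V$ in place of $V^{2/\alpha}$.*

## 5 Conclusion

We extended the Wasserstein guarantee for RFM from convex domains to all compact Lipschitz domains. The bound stays linear in the loss up to a sharp angle threshold, and its constant is polynomial in the trajectory length under (7). Beyond the threshold, a bounded prior density still gives the optimal rate $\mathcal L^{1/3}$.

**Limitations.** i) Like (5), our bounds concern the exact reflected ODE and do not include solver error. ii) The angle condition characterizes the linear bound for planar polygons, but we do not claim that it is necessary for each individual domain in general. iii) The constants in Theorems 3.2 and 3.7 are not optimized and may grow with the dimension. iv) The lower bounds range over all targets satisfying (1), so a particular family of conditional flows may behave better.

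## Appendix A. Theoretical Results

The constants $c,C>0$ may change from line to line.

### A.1 The Coupling

For the upper bounds we may assume $\mathcal L<\infty$, so that $\int_0^1\mathbb E_{p_t}\|v_t\|^2dt<\infty$. Under this condition and (1), the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) provides a random absolutely continuous path $X$ with $X_t\sim p_t$ for all $t$ and $\dot X_t=v_t(X_t)$ for almost every $t$. Almost surely, $X$ stays in the closed set $\Omega$ and $\|\dot X_t\|\le\bar v_t$ for almost every $t$.

Couple $X$ and $Y$ so that $X_0=Y_0$, and put

$$
h_t=Y_t-X_t,\qquad\delta_t=\|h_t\|,\qquad R_t=\|u(X_t,t)-v_t(X_t)\| .
$$

Then $W_2^2\le\mathbb E\delta_1^2$ and $\mathbb E\int_0^1R_t^2\,dt=\mathcal L$. With $f_t=u(Y_t,t)-v_t(X_t)$,

$$
dh_t=f_t\,dt+n_t\,dl_t,\qquad h_0=0,\qquad\|f_t\|\le M\delta_t+R_t. \tag{9}
$$

These paths are continuous and of bounded variation, so the ordinary chain rule applies.

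### A.2 Proof of Theorem 3.2

**Lemma A.1.** *Let $(B(z,\rho),m,\gamma)$ be a chart of concavity $\beta<2\gamma$, and let $\rho'=\frac13\rho\sin\beta$. There is a positively 1-homogeneous function $\Phi$, positive and $C^1$ on $\mathbb R^d\setminus\{0\}$, such that*

$$
\nabla\Phi(y-x)\cdot n\le0
$$

*whenever $x\in\Omega$ and $y\in\partial\Omega$ are distinct points of $B(z,\rho')$ and $n\in N(y)$.*

*Proof.* Put $\eta=\sin\gamma-\sin(\beta/2)>0$ and define

$$
\Phi(h)=\|h\|\,F\Big(\frac{m\cdot h}{\|h\|}\Big),\qquad
F(c)=\begin{cases}e^{-c/\eta},&c\ge0,\\ 1-c/\eta,&c\le0.\end{cases}
$$

The function $F$ is positive and $C^1$. The claimed inequality is linear in $n$ and continuous in $y$, so it suffices to treat regular $y$ and $n=n(y)$. Write $h=y-x$ and $K=K(m,\gamma)$.

We first show that the open convex cone $J=\{w:n\cdot w>\|w\|\sin\beta\}$ is disjoint from $h-K$. Suppose $w=h-\xi\in J$ with $\xi\in K$. By (3),

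$$
\|w\|\sin\beta<n\cdot w\le n\cdot h<2\rho'.
$$

So the point $x+\xi=y-w$ is at distance less than $\rho'(1+2/\sin\beta)\le\rho$ from $z$, and it lies in $\Omega$ by (2). Applying (6) to this point gives $n\cdot w\le\|w\|\sin\beta$, a contradiction.

By separation of convex sets, there is a unit vector $n'$ with $n'\cdot w\ge n'\cdot(h-\xi)$ for all $w\in J$ and $\xi\in K$. Since $J$ and $K$ are cones, $n'\cdot h\le0$, and $n'$ has nonnegative inner product with every vector of $J$ and of $K$. The half-angles of these cones are $\pi/2-\beta$ and $\gamma$. Hence

$$
n'\cdot h\le0,\qquad\|n-n'\|\le2\sin(\beta/2),\qquad n'\cdot m\ge\sin\gamma. \tag{10}
$$

Let $\hat h=h/\|h\|$, $b=n\cdot\hat h$ and $c=m\cdot\hat h$. Differentiation gives

$$
\nabla\Phi(h)\cdot n=F(c)\,b+F'(c)\,(n\cdot m-bc).
$$

If $c\le0$, this equals $b-n\cdot m/\eta\le1-\sin\gamma/\eta\le0$.

If $c>0$, test $n-n'$ against the unit vector $2c\hat h-m$. By (10) and then (3),

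$$
2\sin(\beta/2)\ge(n-n')\cdot(2c\hat h-m)\ge2bc-n\cdot m+\sin\gamma\ge2(bc-n\cdot m)+2\sin\gamma .
$$

Thus $n\cdot m-bc\ge\eta$, and $\nabla\Phi(h)\cdot n\le F(c)(b-1)\le0$. ∎

We now join the local functions. Cover $\partial\Omega$ by finitely many balls $B(z_i,\rho_i'/2)$, $1\le i\le k$, with functions $\Phi_i$ from Lemma A.1. Choose smooth functions $\chi_0,\dots,\chi_k\ge0$ that sum to one on $\Omega$, with $\chi_0$ compactly supported in the interior of $\Omega$ and $\chi_i$ supported in the $i$-th ball. Let $r_0>0$ be smaller than every $\rho_i'/2$ and than the distance from $\operatorname{supp}\chi_0$ to $\partial\Omega$. Set

$$
\Psi(x,h)=\chi_0(x)\|h\|+\sum_{i=1}^k\chi_i(x)\Phi_i(h).
$$

By homogeneity, for $x\in\Omega$ and $h\ne0$,

$$
C^{-1}\|h\|\le\Psi\le C\|h\|,\qquad\|\nabla_h\Psi\|\le C,\qquad\|\nabla_x\Psi\|\le C\|h\| .
$$

Suppose $y\in\partial\Omega$ and $0<\|y-x\|\le r_0$. Then $\chi_0(x)=0$, and $x,y\in B(z_i,\rho_i')$ whenever $\chi_i(x)>0$. Lemma A.1 gives $\nabla_h\Psi(x,y-x)\cdot n\le0$ for all $n\in N(y)$.

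By (9), on any time interval where $0<\delta_t\le r_0$ we therefore have

$$
d\Psi(X_t,h_t)\le C(M+\bar v_t)\,\Psi(X_t,h_t)\,dt+CR_t\,dt .
$$

Let $\tau$ be the first time at which $\delta_t=r_0$, with $\tau=1$ if there is none. Gronwall's inequality, started from the last zero of $\delta$ in $[0,\tau]$, gives

$$
\delta_\tau\le Ce^{C(M+V)}\int_0^1R_t\,dt .
$$

If $\tau<1$, then $\delta_1\le D=(D/r_0)\delta_\tau$. So in all cases $\delta_1$ satisfies the same bound with a larger constant. Squaring, applying the Cauchy–Schwarz inequality, and taking expectations proves the theorem. ∎

### A.3 Proof of Theorem 3.5

Condition (7) passes to all $y\in\partial\Omega$ and $n\in N(y)$. Fix $\epsilon>0$ and let

$$
G_t=\epsilon e^{\mu t}+\int_0^te^{\mu(t-s)}R_s\,ds .
$$

Then $G$ is positive and nondecreasing, $\dot G=\mu G+R$, and $e^{\mu(t-s)}\le G_t/G_s$ for $s\le t$. Where $\delta_t>0$, equations (7) and (9) give $d\delta_t\le(\mu\delta_t+R_t)\,dt+\kappa\delta_t^\alpha\,dl_t$. Integrating from the last zero of $\delta$ yields

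$$
\frac{\delta_t}{G_t}\le1+\kappa\int_0^t\frac{\delta_s^\alpha}{G_s}\,dl_s. \tag{11}
$$

If $\kappa=0$, this already gives $\delta_1\le G_1$, which is (14) below. Otherwise we need to bound $l$.

**Reflection does not increase the speed.** Reparametrize by $\sigma=t+l_t$. Then $t$, $l$ and $Y$ are Lipschitz in $\sigma$, and $Y'=u\,t'+n\,l'$ almost everywhere. At a differentiability point with $Y\in\partial\Omega$, apply (7) with $x$ equal to positions of $Y$ just before and just after. This gives $n\cdot Y'=0$. Hence $\|Y'\|^2=Y'\cdot u\,t'$ almost everywhere, and

$$
\|dY_t\|\le\|u(Y_t,t)\|\,dt\le(\bar v_t+\|f_t\|)\,dt .
$$

**The total reflection is controlled by the error.** By (8), (9) and integration by parts,

$$
\begin{aligned}
l_t&\le\int_0^tm(Y_s)\cdot(dh_s-f_s\,ds)\\
&=m(Y_t)\cdot h_t-\int_0^th_s\cdot\nabla m(Y_s)\,dY_s-\int_0^tm(Y_s)\cdot f_s\,ds\\
&\le A\delta_t+A\int_0^t\Big(\frac{\bar v_s\delta_s}{D}+2\|f_s\|\Big)ds,
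\end{aligned}
$$

where the last line uses $\delta_s\le D$. Suppose now that $\delta\le2G$ on $[0,t]$. Then

$$
\int_0^t\|f_s\|\,ds\le\int_0^t\big(2\dot G_s+2(M-\mu)G_s\big)ds\le2(1+M-\mu)G_t .
$$

The same reasoning applies at each earlier time, so

$$
l_s\le QG_s\quad\text{for }s\le t,\qquad Q=6A\Big(1+\frac VD+M-\mu\Big). \tag{12}
$$

**Closing the estimate.** Under the same supposition, integration by parts and (12) give

$$
\int_0^tG_s^{\alpha-1}dl_s=G_t^{\alpha-1}l_t+(1-\alpha)\int_0^tl_sG_s^{\alpha-2}\,dG_s\le\frac Q\alpha G_t^\alpha .
$$

Since $\delta_s^\alpha\le2G_s^\alpha$ and $\Lambda=2\kappa QD^\alpha/\alpha$, inequality (11) becomes

$$
\delta_t/G_t\le1+\Lambda(G_t/D)^\alpha. \tag{13}
$$

There are three cases.

- If $G_1\ge D$, then $\delta_1\le G_1$.
- If $\Lambda(G_1/D)^\alpha\ge1$, then $\delta_1\le D\le\Lambda^{1/\alpha}G_1$.
- Otherwise, the right side of (13) is smaller than 2 and at most $1+\Lambda$. The continuous function $\delta_t/G_t$ starts at zero, and (13) prevents it from reaching 2 for a first time. Hence (13) holds at $t=1$, and $\delta_1\le(1+\Lambda)G_1$.

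In every case,

$$
\delta_1\le(1+\Lambda)^{1/\alpha}G_1. \tag{14}
$$

Let $\epsilon\to0$. The Cauchy–Schwarz inequality then gives $G_1^2\le\Gamma(\mu)\int_0^1R_t^2\,dt$, and taking expectations proves the theorem. ∎

### A.4 Proof of Theorem 3.7

Extend each coordinate of $u$ to $\mathbb R^d$ by $u_j(x,t)=\inf_{y\in\Omega}\{u_j(y,t)+M\|x-y\|\}$. The extension is Borel and $M'$-Lipschitz, with $M'=\sqrt d\,M$. Let $\psi_{s,t}$ be its unreflected flow, and put $Z_t=\psi_{0,t}(X_0)$. Gronwall's inequality gives

$$
\sup_t\|Z_t-X_t\|\le U:=e^{M'}\int_0^1R_t\,dt,\qquad\mathbb EU^2\le e^{2M'}\mathcal L .
$$

The inverse of $\psi_{0,t}$ is $e^{M'}$-Lipschitz, so $Z_t$ has a density bounded by $Pe^{dM'}$.

Let $H$ be the event that $Z$ meets $\partial\Omega$ during $[0,1]$. The paths $Y$ and $Z$ agree until they first meet the boundary, so $Y=Z$ outside $H$. We will show that

$$
\mathbb P(H\cap\{U\le\epsilon\})\le C\epsilon\qquad\text{for }0<\epsilon\le\epsilon_0, \tag{15}
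$$

where $\epsilon_0$ depends only on $\Omega$.

Choose finitely many charts $(B(z_i,4\rho_i),m_i,\gamma)$, with a common $\gamma$, such that the balls $B(z_i,\rho_i)$ cover $\partial\Omega$. Let $\epsilon_0=\min_i\rho_i$. Split $[0,1]$ into closed intervals $I=[s,s']$ satisfying

$$
\int_I\bar v_t\,dt\le\epsilon_0,\qquad e^{M'|I|}-1\le\tfrac12\sin\gamma .
$$

Their number can be bounded in terms of $\Omega$, $M$ and $V$. For each pair $(I,i)$, let $S_{I,i}$ be the compact set of points $w$ such that

- for every $t\in I$, the point $\psi_{s,t}(w)$ is within distance $\epsilon$ of $\Omega\cap\bar B(z_i,3\rho_i)$;
- for some $t\in I$, the point $\psi_{s,t}(w)$ lies in $\partial\Omega\cap\bar B(z_i,\rho_i)$.

Suppose $U\le\epsilon$ and $Z$ meets $\partial\Omega\cap B(z_i,\rho_i)$ during $I$. Then $X$ stays in $\bar B(z_i,3\rho_i)$ throughout $I$, and so $Z_s\in S_{I,i}$.

The set $S_{I,i}$ is thin in the direction $m_i$. Indeed, let $w$ and $w+\lambda m_i$ belong to it, with $\lambda>0$. Choose $t\in I$ such that $y=\psi_{s,t}(w+\lambda m_i)$ lies in $\partial\Omega\cap\bar B(z_i,\rho_i)$. Then choose $x\in\Omega\cap\bar B(z_i,3\rho_i)$ within $\epsilon$ of $\psi_{s,t}(w)$. Gronwall's inequality gives

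$$
\|y-x-\lambda m_i\|\le\epsilon+\lambda(e^{M'|I|}-1)\le\epsilon+\tfrac12\lambda\sin\gamma .
$$

The cone $K(m_i,\gamma)$ contains the ball of radius $\lambda\sin\gamma$ about $\lambda m_i$. By (3), the left side is therefore at least $\lambda\sin\gamma$, and $\lambda\le2\epsilon/\sin\gamma$.

Since $S_{I,i}\subset\bar B(z_i,4\rho_i)$, Fubini's theorem bounds its volume by $C\epsilon$. The density bound for $Z_s$ and a union bound over $(I,i)$ prove (15).

Outside $H\cup\{U>\epsilon\}$ we have $\delta_1\le\epsilon$. By (15) and Markov's inequality,

$$
W_2^2\le\epsilon^2+D^2\big(C\epsilon+e^{2M'}\mathcal L/\epsilon^2\big).
$$

If $0<\mathcal L\le\epsilon_0^3$, take $\epsilon=\mathcal L^{1/3}$. If $\mathcal L=0$, let $\epsilon\to0$. If $\mathcal L>\epsilon_0^3$, use $W_2\le D$. ∎

### A.5 Proof of Theorem 4.1

In both parts, $\Omega$ will coincide in $B(0,4)$ with a cone $\Sigma$ whose vertex is the origin. We write $\mathbf e_1,\mathbf e_2$ for the first two coordinate vectors.

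**The polygon.** A dilation preserves $M$ and multiplies $W_2^2$ and $\mathcal L$ by a fixed constant. After a dilation and a rigid motion, we may take

$$
\Sigma=\{z_2\ge0\}\cup\{z_1\sin\sigma+z_2\cos\sigma\le0\},
$$

where $2\pi-\sigma$ is the interior angle and $\sigma\in(0,\pi/2]$.

**The three-dimensional domain.** Define $k>0$ by $k^2/(1+k^2)=\cos2\gamma$. Set $\sigma=\pi/2$ and

$$
\Sigma=\{\max(-z_1,z_2)\ge k|z_3|\}.
$$

Consider the unit vectors

$$
a_\pm=\frac{(-1,0,\pm k)}{\sqrt{1+k^2}},\qquad b_\pm=\frac{(0,1,\pm k)}{\sqrt{1+k^2}},\qquad m=\frac{(-1,1,0)}{\sqrt2}.
$$

Then $\Sigma=\Sigma_+\cap\Sigma_-$, where $\Sigma_\pm=\{a_\pm\cdot z\ge0\}\cup\{b_\pm\cdot z\ge0\}$. Since $a_\pm\cdot m=b_\pm\cdot m=\sin\gamma$, each of these half-spaces is stable under adding vectors of $K(m,\gamma)$. So (2) holds.

A regular point $y$ lies on one of four faces. By symmetry, suppose $n(y)=a_+$, so that $a_+\cdot y=0$ and $b_+\cdot y\le0$. For $x\in\Sigma\subset\Sigma_+$, either $a_+\cdot(y-x)\le0$ or $b_+\cdot(y-x)\le0$. The angle between $a_+$ and $b_+$ is $2\gamma$, so (6) holds with $\beta=2\gamma$.

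We next make the domain compact. With $s=(z_1+z_2)/\sqrt2$, the cone $\Sigma$ is the epigraph of $g(s,z_3)=\sqrt2k|z_3|-|s|$ in the direction $m$. Replace $g$ by $\zeta g$, where $\zeta$ is smooth and compactly supported, $0\le\zeta\le1$, and $\zeta=1$ on the disc of radius 4. The new graph is flat outside a disc. Close it up smoothly, far from the origin, to obtain $\Omega$.

Apart from the origin, nonsmooth boundary points occur only in the following two places.

- Near a point with $z_3=0$ and $s\ne0$, the function $\zeta g$ is a maximum of two smooth functions. Its epigraph has uniform exterior spheres locally, and Example 3.3 applies.
- Near a point with $s=0$ and $z_3\ne0$, it is a minimum of two smooth functions. Their gradients at that point are $q\pm(\zeta,0)$, where $q=\nabla(\sqrt2k\zeta|z_3|)$. The corresponding unnormalized normals have inner product $1+\|q\|^2-\zeta^2$. This is positive, because $\zeta=1$ forces $\nabla\zeta=0$ and $q\ne0$. In the direction bisecting the two normals, the domain is thus locally an epigraph of slope less than one, and Example 3.4 applies.

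**The target and the models.** Let $T=[0,1]$ in (i), and $T=\{(z_2,z_3):k|z_3|\le z_2\le1,\ |z_3|\le1\}$ in (ii). Let $p_0$ be uniform on $[-\frac23,-\frac12]\times T$, and let $p_t$ be its translate by $t\mathbf e_1$. This is a target with $v_t=\mathbf e_1$ and $V=1$. For small $\epsilon>0$, define the $M$-Lipschitz model

$$
u(z)=\mathbf e_1-M(\epsilon-|z_2|)_+\,\mathbf e_2 .
$$

For small $a>0$, the mass $p_0(z_2<a)$ is a constant multiple of $a^{d-1}$. Hence $0<\mathcal L\le C\epsilon^{d+1}$.

On the boundary of a cone, $n\cdot y=0$ for all $n\in N(y)$, so reflection does not change $\|Y_t\|$. We have $\|Y_0\|<2$, and $\|u\|\le2$ for small $\epsilon$. Every solution therefore stays in $B(0,4)$.

Consider the initial points with $z_2<(1-e^{-M/4})\epsilon$. They have mass at least $c\epsilon^{d-1}$. Up to time $1/4$, their unreflected trajectories satisfy $z_1\le-1/4$ and $|z_2|\le\epsilon$, and also $k|z_3|\le\epsilon$ in (ii). For small $\epsilon$ these trajectories lie in the interior of $\Omega$, so $Y$ follows them. While $z_2\ge0$, the quantity $\epsilon-z_2$ grows by the factor $e^{Mt}$. Thus $z_2$ is negative by time $1/4$.

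In the region $\{z_2<0\}$, the drift and all inward normals have nonpositive second coordinate. So $z_2$ stays negative, and $Y_1$ satisfies $z_1\sin\sigma+z_2\cos\sigma\le0$. On the support of $p_1$, this 1-Lipschitz function is at least $\frac13\sin\sigma$. Consequently

$$
W_2^2\ge c\epsilon^{d-1}\ge c\mathcal L^{(d-1)/(d+1)},
$$

which is the claim for $d=2$ and for $d=3$.

Finally, condition $p_0$ on the set of initial points just considered. Then $\mathcal L\le M^2\epsilon^2$, while $W_2\ge\frac13\sin\sigma$. ∎

### A.6 Proof of Theorem 4.2

The domain will be $\Omega=\bar B(0,10)\setminus O$, where $O$ is an open convex obstacle centered at the origin. The target travels around $O$, and the reflected flow falls behind.

**The obstacle.** For (i), let $F$ be the distribution function of the natural measure on the two-piece Cantor set in $[0,1]$ with ratio $2^{-1/\alpha}$. When $\alpha=1$, this set is $[0,1]$ and $F(s)=s$. The function $F$ is $\alpha$-Hölder, and for $0<a\le1$ the Cantor set is covered by $Ca^{-\alpha}$ intervals of length $a$. Define

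$$
\vartheta=0\ \text{ on }[-1,1],\qquad\vartheta(s)=\pi F(s-1)\ \text{ on }[1,2],\qquad\vartheta(s+3)=\vartheta(s)+\pi .
$$

A curve $\xi$ with $\xi'(s)=(\cos\vartheta(s),\sin\vartheta(s))$ is closed, convex and centrally symmetric, of length 6 and class $C^{1,\alpha}$. Let $O$ be the region it encloses.

For (ii), let $O$ be a regular hexagon of side 2, parametrized in the same way. Now $\vartheta=0$ on $(-1,1)$, and $\vartheta$ jumps by $\pi/3$ at each odd integer. The interior angles of $\Omega$ at the vertices are $4\pi/3$, so the angle condition holds.

**Growth of the lag.** Suppose $g$ solves

$$
g'(s)=1-\cos\Delta(s),\qquad\Delta(s)=\vartheta(s)-\vartheta(s-g(s)). \tag{16}
$$

Then $y(s)=\xi(s-g(s))$ satisfies

$$
y'(s)=\cos\Delta(s)\,\xi'(s-g(s))=\xi'(s)+\sin\Delta(s)\,n(y(s)).
$$

While $0\le g\le2$ we have $0\le\Delta\le\pi$, so $y$ solves the reflected ODE with the spatially constant drift $\xi'(s)$.

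In case (i), the right side of (16) is bounded and continuous. Let $g(s;a)$ be its largest solution with $g(0)=a$, which is nondecreasing in both $s$ and $a$. Fix $\epsilon\in(0,\frac12]$, and let $S$ be the first time at which $g(S;\epsilon)=1$.

To bound $S$, consider an interval $I$ of length 3 before time $S$, and let $a$ be the value of $g(\cdot\,;\epsilon)$ at its left end. On $I$ we have $\Delta(s)\ge\vartheta(s)-\vartheta(s-a)\ge0$. The middle expression has integral $\pi a$ over $I$, and it vanishes outside a subset of measure $Ca^{1-\alpha}$. The bound $1-\cos\Delta\ge2\Delta^2/\pi^2$ and the Cauchy–Schwarz inequality show that $g$ increases by at least $ca^{1+\alpha}$ on $I$. So $g$ goes from $a$ to $\min(2a,1)$ in time at most $Ca^{-\alpha}$. Summing over dyadic values of $a$ gives

$$
S\le C\epsilon^{-\alpha}.
$$

As $a\downarrow\epsilon$, the functions $g(\cdot\,;a)$ decrease to a solution starting at $\epsilon$, which by maximality is $g(\cdot\,;\epsilon)$. Hence

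$$
1\le g(S;a)\le2\qquad\text{for all }a\ge\epsilon\text{ sufficiently close to }\epsilon. \tag{17}
$$

In case (ii), equation (16) has an explicit piecewise linear solution $g(s;a)$. If the lag is $g\le1$ when $\xi(s)$ passes a vertex, then $y$ moves at speed $\cos(\pi/3)=1/2$ until it reaches that vertex. The lag therefore doubles at each vertex. Property (17) holds with $\epsilon=2^{-j}$ and $S=2j+1$, for every integer $j\ge1$.

**The target and the model.** Choose $r>0$ with $B(0,r)\subset O$, and $\tau\in(0,1)$ with $\int_0^\tau e^{2Mt}dt=\Gamma(M)/2$. Let $\eta>0$ be a small parameter, to be chosen last. The supporting line of $O$ at $\xi(s)$ shows that the disc with center $(1+\eta)\xi(s)$ and radius $\eta r$ lies in $\Omega$. Let $p_0$ be uniform on this disc for $s=0$.

On $[0,\tau]$ the target is at rest, and

$$
u(z,t)=\Big[M\,(z-\xi(0))\cdot\mathbf e_1-b\,e^{M(\tau-t)}\Big]\mathbf e_1+\sqrt\eta\,\mathbf e_2,\qquad b=\frac{2(\epsilon+\sqrt\eta)}{\Gamma(M)} .
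$$

The prior lies within $O(\eta)$ of $\xi(0)$, the midpoint of the flat bottom side of the obstacle. For small $\eta$, the vertical drift brings every trajectory onto this side before time $\tau$, and reflection then cancels that drift. The lag $a_t=-(Y_t-\xi(0))\cdot\mathbf e_1$ solves $\dot a_t=Ma_t+be^{M(\tau-t)}$ and remains in $(-1,1)$. Thus $Y_\tau=\xi(-a_\tau)$, where

$$
a_\tau=\epsilon+\sqrt\eta+O(\eta)\in[\epsilon,\epsilon+2\sqrt\eta].
$$

The loss on this interval tends to $2\epsilon^2/\Gamma(M)$ as $\eta\to0$.

On $(\tau,1]$, put $s(t)=S(t-\tau)/(1-\tau)$. The target translates the disc so that its center is $(1+\eta)\xi(s(t))$, and the model is $u(z,t)=\dot s\,\xi'(s(t))$. The loss on this interval is $\eta^2S^2/(1-\tau)$, which tends to zero. We continue the reflected CNF by

$$
Y_t=\xi\big(s(t)-g(s(t);a_\tau)\big).
$$

This is measurable in the initial point, since $g$ is monotone in $a$.

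**Conclusion.** The model is $M$-Lipschitz, and the target has length at most $(1+\eta)S$. By (17), $Y_1$ lags behind $\xi(S)$ by an arc of length between 1 and 2. The endpoints of such arcs are at distance at least some $c_0>0$ that depends only on $O$. For small enough $\eta$, we obtain

$$
W_2\ge c_0/2,\qquad0<\mathcal L\le3\epsilon^2/\Gamma(M),
$$

and so $W_2^2\ge c\,\epsilon^{-2}\,\Gamma(M)\mathcal L$.

In (i), take $\epsilon=(C/V)^{1/\alpha}$, with $C$ large enough that $2S\le V$. In (ii), take $j=\lfloor V/2\rfloor-1$, so that $S\le V-1$ and $\epsilon^{-2}\ge2^V/16$. Both choices are admissible once $V\ge V_0$, where $V_0$ depends only on the domain. ∎
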